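# Exact Moment and Smoothing Thresholds for Prediction under Relative Error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relative error regression (RE-regression) is designed to minimize the risk $\mathbb E|1-f(X)/Y|^r$ for a positive response, where $r\ge1$. We determine when this minimum is reached asymptotically, without smoothness assumptions. Consider first a Hilbertian regressor, with observations that are independent, or quasi-associated with summable covariance coefficients. A moment condition $\mathbb E\Phi(Y)<\infty$, with $\Phi$ finite, admits a universally consistent predictor if and only if $y^r\Phi(y)\to\infty$ as $y\to0$. Next, consider independent observations in $\mathbb R^d$ without distance ties, with $\mathbb EY^{-p}<\infty$, $\mathbb EY^q<\infty$ and $p>r$. The uniformly weighted $k$-nearest neighbor estimator is universally consistent if and only if $k\to\infty$, $k/n\to0$ and $k$ is at least of order $n^{1-q(1/r-1/p)}$. In this setting, for $r=2$, leave-one-out cross-validation over all $k$ is universally consistent if and only if $1/p+1/q\le1/2$. Capping the estimator at $\log k$ removes the need for any positive moment. Finally, for $r=2$, $q>0$ and independent data with bounded moments, the minimax regret over a partition into $2\le N\le n$ cells has order $(N/n)^{(1-2/p)q/(q+2)}$.

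**Keywords:** relative error regression; universal consistency; nearest neighbors; kernel method; cross-validation; functional data; quasi-associated process

**MSC:** 62G08; 62G20; 62R10

## 1. Introduction

This paper studies the nonparametric prediction of a positive variable when errors are measured relative to its size. The criterion is common in forecasting, and it is often recommended because it gives little weight to very large responses. Narula and Wellington [1] used it in linear regression. Park and Stefanski [2] expressed the best predictor for the squared relative error as a ratio of two inverse conditional moments. Kernel estimators of this ratio were studied by Jones et al. [3], by Mechab and Laksaci [4] for associated data, and by Demongeot et al. [5] for functional data. Chikr Elmezouar et al. [6] gave pointwise rates for the kernel and $k$-nearest neighbor (kNN) estimators under quasi-association. They assumed exponential inverse moments, proposed a cross-validation rule, and left its asymptotic optimality open.

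Pointwise convergence does not say whether the relative error of the fitted predictor approaches its minimum. For least squares, the corresponding question was settled by Stone [7] and by Devroye and Wagner [8]. In particular, the kNN estimator in $\mathbb R^d$ attains the minimal risk whenever $\mathbb EY^2<\infty$, $k\to\infty$ and $k/n\to0$. Cross-validation of $k$ for least squares was studied by Li [9] and Azadkia [10].

For relative error, the closest result we know is due to de Myttenaere et al. [11]. They proved universal consistency of empirical risk minimization for the absolute percentage error when the response is bounded away from zero. For unbounded metric losses, Tsir Cohen and Kontorovich [12] obtained consistency when a constant predictor has finite risk, and Tsir Cohen et al. [13] showed that a finite minimal risk is not enough. The relative error is not a metric, and we shall see that it behaves differently.

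Our aim is to give necessary and sufficient conditions. Write $r$ for the exponent of the loss, $p$ for the number of inverse moments of $Y$, and $q$ for the number of positive moments.

- We characterize the moment conditions that admit a universally consistent predictor, for independent or weakly dependent Hilbertian data. The natural condition $\mathbb EY^{-r}<\infty$ is not sufficient.
- For independent data in $\mathbb R^d$ and uniform weights, we prove the relative error version of Stone's theorem. It contains a new polynomial lower bound on $k$. When $q=0$, no sequence $k_n$ works, even if $Y\ge1$.
- In the same setting, with $r=2$, we determine exactly when the cross-validation rule of [6] asymptotically minimizes the risk. Otherwise, its risk can diverge although the minimal risk is zero. A logarithmic cap repairs the rule whenever $p>2$.
- For $r=2$ and independent data, we find the minimax regret over a finite partition. It shows that large responses slow down every method.

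The main tool is a maximal inequality, Lemma 3, which combines the Besicovitch covering theorem with the self-normalization of the estimator. The lower bounds hide a small mass from the sample, an idea that goes back to Bahadur and Savage [14].

Section 2 presents the model and the estimators. Section 3 contains the consistency results, and Section 4 treats the choice of the smoothing parameter. The minimax regret is computed in Section 5, and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. The RE-Regression Model and Its Predictors

Let $\mathcal H\ne\{0\}$ be a separable Hilbert space, let $(X,Y)$ take values in $\mathcal H\times(0,\infty)$, and put $Z=1/Y$. Fix $r\ge1$. For a Borel function $f:\mathcal H\to[0,\infty)$, define

$$\ell(\theta,y)=|1-\theta/y|^r,\qquad L(f)=\mathbb E\,\ell(f(X),Y),\qquad L^*=\inf_fL(f).\tag{1}$$

The case $r=1$ is the absolute percentage error, and $r=2$ is the criterion of [2–6]. We always have $L^*\le L(0)=1$.

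We observe a strictly stationary sequence $(X_i,Y_i)_{i\le n}$ with the same marginal law as $(X,Y)$. The test pair $(X,Y)$ is independent of the sample. A *rule* is a sequence of predictors $f_n$ depending measurably on the sample, and $L(f_n)$ is computed conditionally on the sample. The rule is *consistent* if $L(f_n)\to L^*$ in probability. Since $L(f_n)\ge L^*$, this follows from $\mathbb EL(f_n)\to L^*$.

For a set $S$ of indices, let $\theta(S)$ be the smallest minimizer of $\sum_{i\in S}\ell(\theta,Y_i)$ over $\theta\ge0$, so that $\theta(\emptyset)=0$. Let $S_k(x)$ index the $k$ nearest neighbors of $x$. The kernel, kNN and capped kNN estimators are

$$\widetilde R_h(x)=\theta(\{i:\|X_i-x\|\le h\}),\qquad \widehat R_k(x)=\theta(S_k(x)),\qquad \overline R_k(x)=\widehat R_k(x)\wedge\log k.\tag{2}$$

For $r=2$, we have $\theta(S)=\sum_SY_i^{-1}/\sum_SY_i^{-2}$. The first two estimators are then those of [6] with the uniform kernel.

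We repeatedly use the following bounds, valid for $\theta\ge0$ and $b>0$:

$$-\mathbf 1_{\{y>b\}}\le\ell(\theta,y)-\ell(\theta\wedge b,y)\le y^{-r}(\theta^r-b^r)_+.\tag{3}$$

For the left inequality, note that $\ell(\cdot,y)$ increases on $[b,\infty)$ if $y\le b$, while $\ell(b,y)\le1$ if $y>b$. The right inequality follows from $\partial_\theta\ell\le ry^{-r}\theta^{r-1}$.

## 3. The Consistency of the Predictors

We write $C$ for a finite constant that may change from line to line. The following conditions will be used.

**(A1)** There is $C<\infty$ such that every bounded Lipschitz function $g$ on $\mathcal H\times\mathbb R$ satisfies
$$\sum_{i\ge1}|\operatorname{Cov}(g(X_1,Y_1),g(X_i,Y_i))|\le C(\|g\|_\infty+\operatorname{Lip}g)^2.$$

**(A2)** The observations are independent, $\mathcal H=\mathbb R^d$, and $\|X-x\|$ has no atoms for any $x$.

**(A3)** $\|Z\|_p<\infty$ and $\mathbb EY^q<\infty$, where $r<p\le\infty$ and $0\le q<\infty$.

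*Comments on the conditions.* Condition (A1) holds for independent data. By Douge [15] (Lemma 3.1), it also holds for quasi-associated data with summable covariance coefficients, and hence under condition (D3) of [6]. Some restriction on the space is needed in (A2), because nearest neighbor rules can fail in infinite dimension even for bounded responses [16]. Ties can be removed by appending an independent uniform coordinate to $X$. In (A3), $p=\infty$ means that $Y$ is bounded away from zero, and $q=0$ places no restriction on large responses.

**Theorem 1.** *Let $r\ge1$ and let $\Phi:(0,\infty)\to[0,\infty)$ be Borel.*

*(a) If $y^r\Phi(y)\to\infty$ as $y\to0$, there is a rule such that $L(f_n)\to L^*$ almost surely for every stationary sequence satisfying (A1) and $\mathbb E\Phi(Y)<\infty$.*

*(b) Otherwise, every rule is inconsistent for some independent sequence with $\mathbb E\Phi(Y)<\infty$.*

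For example, one rule covers all laws with $\mathbb E[Y^{-r}\log(2+1/Y)]<\infty$. No rule covers all laws with $\mathbb E[Y^{-r}+e^Y]<\infty$, although every bounded predictor then has finite risk.

**Proof of Theorem 1.** Consider the functions $x\mapsto(a-c\|x-x'\|)_+$, where $a,c$ are positive rationals and $x'$ belongs to a fixed countable dense set. Let $g_1=0$, and let $g_2,g_3,\dots$ enumerate their finite maxima. Put

$$D_J=\max_{j\le J}(1+\|g_j\|_\infty+\operatorname{Lip}g_j),\qquad\omega(u)=\sup_{y\le u}\frac1{y^r\Phi(y)}.$$

In case (a), $\omega(u)\to0$ as $u\to0$. Choose $J_m\to\infty$ so slowly that $J_m\le m$, $D_{J_m}\le m$ and $D_{J_m}^r\omega(1/m)\to0$. For $2^m\le n<2^{m+1}$, let $f_n$ minimize

$$L_m(g)=2^{-m}\sum_{i\le2^m}\ell\big(g(X_i),Y_i\vee m^{-1}\big)$$

over $g_1,\dots,g_{J_m}$. Part (a) follows from Lemma 1. Part (b) follows from Lemma 2, because finitely supported laws satisfy $\mathbb E\Phi(Y)<\infty$. ∎

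**Lemma 1.** *In case (a), $\inf_jL(g_j)=L^*$, and $\max_{j\le J_m}|L_m(g_j)-L(g_j)|\to0$ almost surely.*

**Lemma 2.** *Suppose that $\liminf_{y\to0}y^r\Phi(y)<\infty$ and that the observations are independent. If a rule is consistent for all finitely supported laws, then there is a law with $\mathbb E\Phi(Y)<\infty$ for which $L(f_n)\to\infty$ in probability along a subsequence.*

We now turn to the estimators (2). Let $\mathcal P_d(p,q)$ be the class of laws satisfying (A2) and (A3), and set

$$\alpha=1-\frac rp,\qquad\kappa=1-q\Big(\frac1r-\frac1p\Big)=1-\frac{q\alpha}r.\tag{4}$$

Thus $\kappa\le0$ exactly when $1/p+1/q\le1/r$.

**Theorem 2.** *Let $d\ge1$, $1\le r<p\le\infty$ and $0\le q<\infty$.*

*(a) Let $h_n\to0$ and $nh_n^d\to\infty$. Then $\widetilde R_{h_n}$ is consistent for every law in $\mathcal P_d(p,q)$ if and only if $\kappa\le0$.*

*(b) For a deterministic sequence $k_n$, the estimator $\widehat R_{k_n}$ is consistent for every law in $\mathcal P_d(p,q)$ if and only if*
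$$k_n\to\infty,\qquad k_n/n\to0,\qquad\liminf_n k_n/n^\kappa>0.\tag{5}$$

*(c) The estimator $\overline R_{k_n}$ is consistent for every law in $\mathcal P_d(p,0)$ whenever $k_n\to\infty$ and $k_n/n\to0$.*

*In all the consistent cases, the expected risk tends to $L^*$. If only the condition involving $\kappa$ fails in (a) or (b), there is a law in $\mathcal P_d(p,q)$ with $L^*=0$ for which the risk tends to infinity in probability along a subsequence.*

The exponent has a simple explanation. A region of mass $k/n$ may carry responses of size $(n/k)^{1/q}$. Beside it, a region of mass $1/n$ may be missed by the sample and carry responses of size $n^{-1/p}$. Predicting the second region from the first costs $(n^\kappa/k)^{r/q}$. The theorem shows that no configuration imposes a stronger condition on $k$.

For instance, let $r=2$, $Y\ge1$ and $\mathbb EY<\infty$. Then $k$ must be at least of order $\sqrt n$, and none of the bandwidths in (a) works for all such laws.

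**Proof of Theorem 2.** The sufficiency statements follow from Corollary 1 and Lemma 4 below. For necessity, we place $X$ on a coordinate axis.

Suppose that $k_n=k$ along a subsequence. Let $X$ be uniform on $[0,1]$, and let $Y$ be independent of $X$ and uniform on $\{1,2\}$. With probability at least $2^{-k}$, the prediction at $X$ equals $2$. The constant $2$ has risk $1/2$, whereas the constant $1$ has risk at most $1/4$. Hence $\mathbb EL(\widehat R_k)-L^*\ge2^{-k}/4$. The risks are bounded, so consistency fails.

Suppose that $k_n\ge cn$ along a subsequence, with $0<c\le1$. Let $X$ be uniform on $[0,1]$, and let $Y=1+\mathbf 1_{\{X\le c/4\}}$, so that $L^*=0$. With probability tending to one, at most $k_n/2$ responses equal $2$. Comparing any local minimizer $\theta$ with the value $1$ then gives $|\theta-1|^r\le2^{-r}$. Therefore $L(\widehat R_{k_n})\ge(c/4)4^{-r}$.

Suppose that only the last condition in (5) fails. Apply Lemma 5 with $m_n=k_n$ and $\delta_j=1$. On the event in its part (ii), the $k_{n_j}$ nearest neighbors of every $x\in I_j'$ lie in $I_j$. The prediction on $I_j'$ is therefore $b_j$, and the risk diverges by part (i).

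For the kernel estimator with $\kappa>0$, take $m_n=\lceil\log n\rceil$ and $\delta_j=1\wedge(h_{n_j}/4)$. For large $j$, a window centered in $I_j'$ contains $I_j$ and meets no other occupied interval. The same conclusion follows. ∎

In the next statements, $\gamma$ depends only on $d$, and a maximum over an empty set is zero.

**Lemma 3.** *Assume (A2) and (A3). For $t>0$ and Borel $g\ge0$,*

$$\mathbb P\Big(\max_k\frac1k\sum_{i\in S_k(X)}g(Y_i)\ge t\Big)\le\frac{2\gamma}t\,\mathbb Eg(Y),\tag{6}$$

$$\mathbb P\big(\max_k\widehat R_k(X)>t\big)\le4\gamma\,\mathbb P(3Y\ge t).\tag{7}$$

*Let $B$ be binomial with parameters $n+1$ and $\mathbb P(3Y\ge t)$. For every real $k_0\ge1$, and with $C=C(d,r)$,*

$$\mathbb E\big[Z^r\mathbf 1_{\{\max_{k\ge k_0}\widehat R_k(X)>t\}}\big]\le Ct^{1-r}\,\mathbb E\big[Z\mathbf 1_{\{3Y\ge t\}}\big]+C\|Z\|_p^r\left(\frac{\mathbb E[B\mathbf 1_{\{B\ge k_0/2\}}]}{(n+1)k_0}\right)^{\alpha}.\tag{8}$$

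**Corollary 1.** *Under (A2) and (A3), the relation*
$$\lim_{b\to\infty}\limsup_{n\to\infty}\mathbb E\big[Z^r(U_n^r-b^r)_+\big]=0\tag{9}$$
*holds in each of the following cases:*

*(i) $U_n=\max_{k\ge k_n}\widehat R_k(X)$, where $q>0$ and $\liminf k_n/n^\kappa>0$;*

*(ii) $U_n=\max_k\overline R_k(X)$;*

*(iii) $U_n=\widetilde R_{h_n}(X)$, where $\kappa\le0$.*

**Lemma 4.** *Assume (A2) and $\mathbb EZ^r<\infty$. Let $f_n$ be $\widetilde R_{h_n}$ with $h_n\to0$ and $nh_n^d\to\infty$, or let it be $\widehat R_{k_n}$ or $\overline R_{k_n}$ with $k_n\to\infty$ and $k_n/n\to0$. If $U_n=f_n(X)$ satisfies (9), then $\mathbb EL(f_n)\to L^*$.*

For the counterexamples, given $\delta_j\in(0,1]$, define
$$I_0=[0,1],\qquad I_j=[10j,\,10j+\delta_j],\qquad I_j'=[10j+3\delta_j,\,10j+4\delta_j]\qquad(j\ge1).$$
Let $X$ be supported on these intervals and uniform within each. Let $Y$ equal $1$, $b_j$ and $y_j$ on $I_0$, $I_j$ and $I_j'$, respectively. Then $L^*=0$.

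**Lemma 5.** *Let $m_n\to\infty$ be integers with $\liminf m_n/n^\kappa=0$. One can choose the masses of the intervals, values $y_j\le1<b_1<b_2<\cdots$, and integers $n_j\uparrow\infty$, all independently of $(\delta_j)$, so that the law belongs to $\mathcal P_d(p,q)$ and:*

*(i) $\mathbb P(X\in I_j')\,\ell(b_j,y_j)\to\infty$;*

*(ii) with probability tending to one, the first $n_j$ observations put at least $m_{n_j}$ points in $I_j$ and in each interval to its left, and no point to its right.*

## 4. Selection of the Number of Neighbors

In this section, $r=2$. Let $(f_k)$ be either family $(\widehat R_k)$ or $(\overline R_k)$. Following [6], define

$$CV(k)=\frac1n\sum_{i=1}^n\frac{(Y_i-f_k^{-i}(X_i))^2}{Y_i^2},$$

where $f_k^{-i}$ is computed without observation $i$. Let $\hat k$ be any measurable minimizer over $K_n=\{k_n^-,\dots,n-1\}$, where $k_n^-\ge1$ is deterministic and $k_n^-/n\to0$.

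**Theorem 3.** *Let $r=2$, $d\ge1$, $2<p\le\infty$ and $0\le q<\infty$.*

*(a) The rule $\widehat R_{\hat k}$ is consistent for every law in $\mathcal P_d(p,q)$ if and only if $\liminf k_n^-/n^\kappa>0$. In particular, cross-validation over all $k$ has this property if and only if $1/p+1/q\le1/2$. When the condition fails, there is a law in the class with $L^*=0$ for which $L(\widehat R_{\hat k})\to\infty$ in probability along a subsequence.*

*(b) The capped rule $\overline R_{\hat k}$ is consistent for every law in $\mathcal P_d(p,0)$, even when $k_n^-=1$.*

*In the consistent cases, $\mathbb EL(f_{\hat k})\to L^*$.*

**Proof of Theorem 3.** In the asserted consistent cases, Corollary 1 verifies the hypothesis of Lemma 6 below. Put $k_n=k_n^-\vee\lceil\sqrt n\rceil$. Then
$$\mathbb EL(f_{\hat k})\le\mathbb EL(f_{k_n})+2\,\mathbb E\max_{k\in K_n}|CV(k)-L(f_k)|,$$
and the right side tends to $L^*$ by Theorem 2 and Lemma 6.

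Conversely, suppose that $\liminf k_n^-/n^\kappa=0$. Apply Lemma 5 with $m_n=1+(k_n^-\vee\lceil\log n\rceil)$ and $\delta_j=1$. Take $n=n_j$ and work on the event in part (ii). The $k_n^-$ nearest neighbors of every sample point lie in its own interval. Thus $CV(k_n^-)=0$, and so $CV(\hat k)=0$.

For $r=2$, $\theta(S)$ is a mean of the responses with positive weights. The largest response in the sample is $b_j$, and it occurs only on $I_j$. An exact leave-one-out prediction at a point of $I_j$ therefore forces all its $\hat k$ neighbors to lie in $I_j$. Hence $I_j$ contains more than $\hat k$ points, and $\widehat R_{\hat k}=b_j$ on $I_j'$. The risk diverges by Lemma 5(i). ∎

**Lemma 6.** *Assume $r=2$, (A2) and $\mathbb EZ^2<\infty$. Suppose that $U_n=\max_{k\in K_n}f_k(X)$ satisfies (9), whether computed from $n$ or from $n-1$ observations. Then*
$$\mathbb E\max_{k\in K_n}|CV(k)-L(f_k)|\to0.$$

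Take $p=\infty$, $q=1$ and $k_n^-=1$. The counterexample then has independent data, $Y\ge1$, $\mathbb EY<\infty$, and locally constant inverse conditional moments. By Theorem 2, $\min_kL(\widehat R_k)\to0$ in probability, while the cross-validated risk diverges along a subsequence. Thus inverse moment and local smoothness conditions, such as those of [6], cannot by themselves make this selector asymptotically optimal.

The positive part of Theorem 3 gives $L(f_{\hat k})-\min_{k\in K_n}L(f_k)\to0$ in mean. We make no claim about the ratio of the excess risks.

## 5. The Cost of Large Responses

Capping restores consistency, but no method removes the effect of large responses on the rate. Fix a partition of $\mathcal H$ into $N$ nonempty Borel cells. Let $L_N^*$ be the infimum of the risk over predictors that are constant on each cell.

**Theorem 4.** *Let $r=2$, $2<p\le\infty$, $0<q<\infty$ and $2\le N\le n$. For independent observations,*
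$$\inf_{f_n}\ \sup_{\|Z\|_p\le2,\ \mathbb EY^q\le2}\big(\mathbb EL(f_n)-L_N^*\big)\asymp\Big(\frac Nn\Big)^{(1-2/p)\,q/(q+2)},$$
*with constants depending only on $p$ and $q$.*

**Proof of Theorem 4.** Write $u=N/n$ and $\Delta=u^{\alpha q/(q+2)}$.

*Upper bound.* Put $b=u^{-\alpha/(q+2)}$. On each cell, predict $\theta(S)\wedge b$, where $S$ indexes the observations in that cell. We use an exchangeability argument of the kind in [17].

Take $n+1$ observations and fix an occupied cell. Let $\theta$ be its prediction, and let $\theta_{-i}$ be its prediction after deleting observation $i$. Both minimize the corresponding empirical loss on $[0,b]$. Within the cell, put $V=\sum Z_i^2$, $z_*=\max Z_i$ and $w=1+bz_*$.

Set aside one index attaining $z_*$. Its leave-one-out loss is at most $w^2$. For every other $i$, we have $V-Z_i^2\ge V/2$, and $|\partial_\theta\ell(\cdot,Y_i)|\le2Z_iw$ on $[0,b]$. Adding the first-order optimality inequalities for $\theta$ and $\theta_{-i}$ gives
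$$2(V-Z_i^2)(\theta-\theta_{-i})^2\le2Z_iw\,|\theta-\theta_{-i}|.$$
Hence $\ell(\theta_{-i},Y_i)-\ell(\theta,Y_i)\le4w^2Z_i^2/V$. The total increase in loss over the cell is at most $5w^2\le10(1+b^2z_*^2)$.

By exchangeability, the average leave-one-out loss has expectation $\mathbb EL(f_n)$. By (3), the average fitted loss has expectation at most $L_N^*+\mathbb P(Y>b)$. Hölder's inequality gives $\mathbb E\sum_{\rm cells}z_*^2\le(n+1)\|Z\|_p^2u^\alpha$. Therefore
$$\mathbb EL(f_n)-L_N^*\le2b^{-q}+10u+40b^2u^\alpha\le52\Delta.$$

*Lower bound.* We use Assouad's method. Choose a point $x_c$ in each cell, and now put
$$b=4u^{-\alpha/(q+2)},\qquad y=u^{1/p},\qquad a=\frac{4^{-q}\Delta}{8N},\qquad\varepsilon=\frac1{4n}.$$
For $\sigma\in\{0,1\}^{N-1}$ and each $c<N$, give mass $a$ to $(x_c,b)$ and mass $\sigma_c\varepsilon$ to $(x_c,y)$. Put the remaining mass at $(x_N,1)$. These laws satisfy both moment bounds, and $L_N^*=L^*$ for each of them.

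If $\sigma_c=0$, a prediction at most $b/2$ at $x_c$ contributes at least $a/4$ to the excess risk. If $\sigma_c=1$, a prediction above $b/2$ contributes at least
$$\varepsilon\Big(\frac b{4y}\Big)^2=\frac\Delta{4N}\ge2a$$
to the risk, whereas predicting $y$ contributes at most $a$.

Changing $\sigma_c$ changes the law of the sample by at most $n\varepsilon=1/4$ in total variation. The probabilities of the two errors therefore sum to at least $3/4$. Averaging over $\sigma$ gives an expected excess risk of at least $3(N-1)a/32$, which has order $\Delta$. ∎

## 6. Conclusions

Universal consistency under relative error requires slightly more than $r$ inverse moments, and it requires no positive moment. The usual local estimators are more demanding, because they can transfer a large response to a nearby region whose small responses have not yet been observed. For independent data in $\mathbb R^d$, we measured this effect exactly for the kernel and kNN estimators and, when $r=2$, for cross-validation. Capping the kNN estimator at $\log k$ restores consistency without knowledge of $p$ or $q$.

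Three questions remain open. The first is to extend Theorems 2–4 to dependent observations, since their proofs use exchangeability. The second is cross-validation for $r\ne2$, where the stability argument of Lemma 6 does not apply directly. The third is to find the minimax rates over smoothness classes.

## Appendix A

We use the following classical results, with $\gamma=\gamma(d)$ large enough.

**(T1)** Every finite family of closed balls in $\mathbb R^d$ has a subfamily that covers all the centers and covers no point more than $\gamma$ times (Besicovitch; see [18], Theorem 2.7).

**(T2)** Under (A2), almost surely each sample point is among the $k$ nearest neighbors of at most $\gamma k$ other sample points (Stone; see [19], Corollary 6.1).

**(T3)** Assume (A2) and $\mathbb E|g(Y)|<\infty$. The average of $g(Y_i)$ over $S_{k_n}(X)$ converges in $L^1$ to $\mathbb E[g(Y)\mid X]$ if $k_n\to\infty$ and $k_n/n\to0$ [7]. The same holds for the average over a window of radius $h_n$ if $h_n\to0$ and $nh_n^d\to\infty$, an empty average being zero [8]. For $g\ge0$, the window average has expectation at most $\gamma\mathbb Eg(Y)$ ([19], proof of Theorem 5.1).

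**(T4)** Let $F$ be a square-integrable function of independent variables, and let $F^{(i)}$ be obtained by resampling the $i$th variable. Then $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$ (the Efron–Stein inequality; see [20]).

**Proof of Lemma 1.** For small $u$, we have $\mathbb EZ^r\le u^{-r}+\omega(u)\mathbb E\Phi(Y)<\infty$. Thus $\nu(A)=\mathbb E[Z^r\mathbf 1_A(X)]$ is a finite Borel measure. Minkowski's inequality gives
$$|L(f)^{1/r}-L(g)^{1/r}|\le\|f-g\|_{L^r(\nu)}$$
for bounded $f$ and $g$.

By (3), $L^*$ is the infimum of the risk over bounded predictors. These can be approximated in $L^r(\nu)$ by bounded nonnegative continuous functions. Each such function is the supremum of the $g_j$ lying below it, and hence an increasing limit of some of them. This proves $\inf_jL(g_j)=L^*$.

For $j\le J_m$, both $\ell(g_j(x),y)$ and $\ell(g_j(x),m^{-1})$ are at most $(D_{J_m}/y)^r$ when $y<1/m$. Consequently,
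$$|\mathbb EL_m(g_j)-L(g_j)|\le D_{J_m}^r\,\omega(1/m)\,\mathbb E\Phi(Y)\to0.$$
The function $(x,y)\mapsto\ell(g_j(x),y\vee m^{-1})$ has supremum and Lipschitz constant at most $Cm^{2r+2}$. By (A1) and Chebyshev's inequality,
$$\mathbb P\Big(\max_{j\le J_m}|L_m(g_j)-\mathbb EL_m(g_j)|>1/m\Big)\le Cm^{4r+7}2^{-m}.$$
The Borel–Cantelli lemma completes the proof. ∎

**Proof of Lemma 2.** There is $A<\infty$ such that $\Phi(y)\le Ay^{-r}$ for some arbitrarily small values of $y$. Fix distinct points $x_0,x_1,\ldots$ in $\mathcal H$. Start with unit mass at $(x_0,1)$ and with $n_0=1$. Step $j\ge1$ has two parts.

First, put $b_j=8^j$ and choose $\pi_j>0$ with $\pi_j(n_{j-1}+\Phi(b_j))\le4^{-j}$. Move mass $\pi_j$ from $(x_0,1)$ to $(x_j,b_j)$, and call the resulting finitely supported law $P_j$. Under $P_j$,
$$L(f)-L^*\ge\pi_j\ell(f(x_j),b_j).$$
By consistency, there is $n_j>n_{j-1}$ such that the event $E_j=\{f_{n_j}(x_j)\ge b_j/2\}$ has probability at least $1-1/j$ under $P_j$.

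Second, choose $y_j$ with $y_j^r\le1/n_j$ and $\Phi(y_j)\le Ay_j^{-r}$. Move mass $\varepsilon_j=4^{-j}y_j^r$ from $(x_0,1)$ to $(x_j,y_j)$.

The total mass moved is at most $2/3$, so the construction defines a limit law $P$. Under $P$, we have $\mathbb E\Phi(Y)\le\Phi(1)+(1+A)/3$. The total variation distance between $P$ and $P_j$ is at most
$$\sum_{i\ge j}\varepsilon_i+\sum_{i>j}\pi_i\le2\cdot4^{-j}/n_j.$$
Hence the probability of $E_j$ also tends to one under $P$. On $E_j$, the risk under $P$ is at least $\varepsilon_j(b_j/(4y_j))^r=4^{-j}(8^j/4)^r$, which tends to infinity. ∎

**Proof of Lemma 3.** We begin with two deterministic facts. Suppose that $\theta(S)>t$, and write $u_j=tZ_j$. The empirical loss is convex in $\theta$ and equals $|S|$ at zero. Therefore
$$\sum_{j\in S}|1-u_j|^r\le|S|.$$
A term with $u_j>3$ exceeds $2$, so
$$\#\{j\in S:3Y_j\ge t\}\ge|S|/2.\tag{A.1}$$
Moreover, $|1-u|^r-1\ge-ru$ for $0\le u\le3$, and $|1-u|^r-1\ge\frac12(2u/3)^r$ for $u>3$. It follows that $\sum_{u_j>3}u_j^r\le C\sum_{u_j\le3}u_j$. Since $u^r\le3^{r-1}u$ on $[0,3]$, we obtain
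$$\sum_{j\in S}Z_j^r\le Ct^{1-r}\sum_{j\in S}Z_j\mathbf 1_{\{3Y_j\ge t\}}.\tag{A.2}$$

Now regard the test pair as observation $n+1$. For each $i\le n+1$, form its neighbors among the other $n$ points. Let $I$ be a set of indices, each with its own number of neighbors $k_i$ and neighbor set $S_i$. The closed ball centered at $X_i$ and passing through its $k_i$th neighbor contains exactly the points indexed by $\{i\}\cup S_i$. By (T1), there is $\mathcal B\subset I$ such that
$$I\subset\bigcup_{i\in\mathcal B}(\{i\}\cup S_i),\tag{A.3}$$
and each index belongs to at most $\gamma$ of these sets.

For (6), let $I$ consist of the indices at which the maximal average is at least $t$, with $k_i$ attaining the maximum. Then
$$|I|\le2\sum_{i\in\mathcal B}k_i\le\frac2t\sum_{i\in\mathcal B}\sum_{j\in S_i}g(Y_j)\le\frac{2\gamma}t\sum_{j\le n+1}g(Y_j).$$
Take expectations and use exchangeability. Inequality (7) follows from (6) and (A.1).

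For (8), let $I$ consist of the indices for which $\theta(S_i)>t$ for some $k_i\ge k_0$. By (A.2) and (A.3),
$$\sum_{i\in I}Z_i^r\le\sum_{i\in\mathcal B}Z_i^r+C\gamma t^{1-r}\sum_{j\le n+1}Z_j\mathbf 1_{\{3Y_j\ge t\}}.\tag{A.4}$$
Put $B=\#\{j\le n+1:3Y_j\ge t\}$. By (A.1), $\mathcal B$ is empty unless $B\ge k_0/2$, and the bounded overlap gives $|\mathcal B|k_0/2\le\gamma B$. Hölder's inequality yields
$$\frac1{n+1}\mathbb E\sum_{i\in\mathcal B}Z_i^r\le\|Z\|_p^r\Big(\frac{\mathbb E|\mathcal B|}{n+1}\Big)^\alpha\le\|Z\|_p^r\left(\frac{2\gamma\,\mathbb E[B\mathbf 1_{\{B\ge k_0/2\}}]}{(n+1)k_0}\right)^\alpha.$$
Divide (A.4) by $n+1$ and use exchangeability again. ∎

**Proof of Corollary 1.** Suppose first that $\kappa\le0$, and put $q'=r/\alpha\le q$. In cases (i) and (iii), we have $\mathbb P(U_n>t)\le C\mathbb P(3Y\ge t)$. This follows from (7) in case (i), and from (A.1) and (T3) in case (iii). By Hölder's inequality,
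$$\mathbb E[Z^r(U_n^r-b^r)_+]\le C\|Z\|_p^r\big(\mathbb E[Y^{q'}\mathbf 1_{\{3Y\ge b\}}]\big)^\alpha,$$
which tends to zero as $b\to\infty$.

For the remaining cases, write
$$\mathbb E[Z^r(U_n^r-b^r)_+]=\int_b^\infty rt^{r-1}\,\mathbb E[Z^r\mathbf 1_{\{U_n>t\}}]\,dt$$
and apply (8). Its first term contributes at most
$$C\,\mathbb E\big[Z(3Y-b)_+\big]\le3C\,\mathbb P(3Y\ge b),$$
which tends to zero.

In case (ii), $\overline R_k(X)>t$ requires $k>e^t$. Taking $k_0=e^t$, the second term contributes at most $C\|Z\|_p^r\int_b^\infty t^{r-1}e^{-\alpha t}dt$, which also tends to zero.

There remains case (i) with $0<\kappa<1$, that is, $0<q\alpha<r$. Write $k=k_n$ and $\pi=\mathbb P(3Y\ge t)$. Let
$$\eta=\eta(b)=\sup_{t\ge b}t^q\,\mathbb P(3Y\ge t).$$
Then $\eta(b)\to0$, and we may assume $\eta>0$. Fix an integer $s$ with $q\alpha(s+1)>r$. For large $n$ we have $k\ge4s$, and then
$$B\mathbf 1_{\{B\ge k/2\}}\le(4/k)^sB(B-1)\cdots(B-s).$$
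With $T=(4(n+1)\eta/k)^{1/q}$, it follows for $t\ge b$ that
$$\frac{\mathbb E[B\mathbf 1_{\{B\ge k/2\}}]}{n+1}\le\pi\min\Big\{1,\Big(\frac{4(n+1)\pi}k\Big)^s\Big\}\le\eta t^{-q}\min\{1,(T/t)^{qs}\}.$$
Up to the factor $C\|Z\|_p^r$, the second term of (8) therefore contributes at most
$$\Big(\frac\eta k\Big)^\alpha\int_0^\infty t^{r-1-q\alpha}\min\{1,(T/t)^{qs\alpha}\}\,dt=C\Big(\frac\eta k\Big)^\alpha T^{r-q\alpha}=C\Big(\frac{\eta\,(n+1)^\kappa}k\Big)^{r/q}.$$
The ratio $(n+1)^\kappa/k_n$ is bounded, which proves (9). ∎

**Proof of Lemma 4.** Let $\rho(\theta,x)=\mathbb E[\ell(\theta,Y)\mid X=x]$, and let $\rho_n(\theta,x)$ be the corresponding local average. Fix $b>0$. On $[0,b]$,
$$|\ell(\theta,Y)-\ell(\theta',Y)|\le C_b(1+Z^r)|\theta-\theta'|.\tag{A.5}$$
Apply (T3) to $1+Z^r$ and to $\ell(\theta,Y)$ for $\theta$ in a finite grid. Letting the mesh tend to zero gives
$$\mathbb E\sup_{\theta\le b}|\rho_n(\theta,X)-\rho(\theta,X)|\to0.$$
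By convexity, $f_n(x)\wedge b$ minimizes $\rho_n(\cdot,x)$ on $[0,b]$. For the capped estimator, this holds once $\log k_n\ge b$. Hence, by the left inequality in (3),
$$\limsup_n\mathbb EL(f_n\wedge b)\le\inf_{0\le f\le b}L(f)\le L^*+\mathbb P(Y>b).$$
The right inequality in (3) gives $\mathbb EL(f_n)\le\mathbb EL(f_n\wedge b)+\mathbb E[Z^r(U_n^r-b^r)_+]$. Let $n\to\infty$ and then $b\to\infty$. ∎

**Proof of Lemma 5.** The hypothesis forces $0<\kappa\le1$. Restrict $n$ to a subsequence on which $m_n/n^\kappa\to0$. For fixed $j$ and a candidate value $n=n_j$, put
$$\pi_j=\frac{2m_n}n,\qquad\varepsilon_j=\frac{4^{-j}}n,\qquad y_j=n^{-1/p},\qquad b_j=\Big(\frac{4^{-j}}{\pi_j}\Big)^{1/q}.$$
If $q=0$, take $b_j=n^2$ instead. As $n\to\infty$, we have $\pi_j\to0$, $b_j\to\infty$ and
$$\varepsilon_j(b_j/y_j)^r=4^{-j}n^{-\alpha}b_j^r\to\infty.$$
Indeed, for $q>0$ this quantity is a positive constant, depending on $j$, times $(n^\kappa/m_n)^{r/q}$.

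Starting from $n_0=b_0=1$, choose $n_j>n_{j-1}$ so large that
$$\pi_jn_{j-1}\le4^{-j},\qquad b_j\ge2b_{j-1},\qquad\varepsilon_j(b_j/y_j)^r\ge j,\qquad m_{n_j}\ge j^2,$$
and that $\pi_j\le\pi_i\wedge\varepsilon_i$ for all $1\le i<j$. Give mass $\pi_j$ to $I_j$ and mass $\varepsilon_j$ to $I_j'$. The remaining mass, at least $1/3$, goes to $I_0$.

We have $\mathbb EY^q\le4/3$. Also, $\mathbb EZ^p\le4/3$ if $p<\infty$, and $Z\le1$ if $p=\infty$. A sphere meets a line in at most two points, so there are no distance ties. Since $b_j/y_j\ge2$, we get $\varepsilon_j\ell(b_j,y_j)\ge2^{-r}j$, which proves (i).

The interval $I_j$ and each of the $2j-1$ intervals to its left have expected count at least $2m_{n_j}$. By Chebyshev's inequality, each count is below $m_{n_j}$ with probability at most $2/j^2$. The expected number of points to the right of $I_j$ is at most $2\cdot4^{-j}$. A union bound proves (ii). ∎

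**Proof of Lemma 6.** We reduce the problem to bounded predictions, and then to bounded responses. Each term of $CV$ has, jointly in $k$, the law of a test loss based on $n-1$ observations. Thus a bound on the expected maximal change in the test loss controls both $L(f_k)$ and $CV(k)$.

*Step 1.* Replace $f_k$ by $f_k\wedge b$. By (3), the expected maximal change is at most $\mathbb E[Z^2(U_n^2-b^2)_+]+\mathbb P(Y>b)$. By (9), it suffices to treat a fixed $b$.

*Step 2.* Let $Y^M$ be the projection of $Y$ onto $[1/M,M]$, and put $Z^M=1/Y^M$. Let $a_k,v_k$ be the averages of $Z_i,Z_i^2$ over $S_k(X)$, and let $a_k',v_k'$ be their analogues after projection. The variable
$$W_M=|Z-Z^M|+|Z^2-(Z^M)^2|$$
satisfies $\mathbb EW_M\to0$ as $M\to\infty$. By (6), $\max_k(|a_k-a_k'|+|v_k-v_k'|)\to0$ in probability, uniformly in $n$.

If $v_k<1/(2t^2)$, at least half of the neighbors have $Y_i>t$. Thus (6) also gives
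$$\mathbb P\big(\min_kv_k<1/(2t^2)\big)\le4\gamma\,\mathbb P(Y>t).$$
Since $a_k/v_k\le v_k^{-1/2}$,
$$\Big|\frac{a_k}{v_k}-\frac{a_k'}{v_k'}\Big|\le\frac{|a_k-a_k'|+v_k^{-1/2}|v_k-v_k'|}{v_k'}.$$
Hence the maximal change $D\le b$ in the predictions tends to zero in probability as $M\to\infty$, uniformly in $n$. By (A.5), projecting all responses, including the test response, changes the loss by at most $C_b((1+Z^2)D+W_M)$. The expectation of this bound tends to zero uniformly in $n$. We may therefore assume $Y\in[1/M,M]$.

*Step 3.* Constants may now depend on $b$, $M$ and $d$. Replacing one of the $k$ neighbors changes a loss by at most $C/k$. By (T2), resampling one observation affects its own term of $CV(k)$ and at most $2\gamma k$ others, each through a single neighbor. It thus changes $CV(k)$ by at most $C/n$, and (T4) gives $\operatorname{Var}CV(k)\le C/n$.

Let $\mu$ be the law of $X$, and let $A=\{x:1\in S_k(x)\}$. Resampling the first observation changes $L(f_k)$ by at most $(C/k)(\mu(A)+\mu(A'))$, where $A'$ is the corresponding set after resampling. If two additional independent points both fall in $A$, then $X_1$ is among the $k+1$ nearest neighbors of each in the enlarged sample. By (T2) and exchangeability,
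$$\mathbb E\,\mu(A)^2\le\frac{\gamma^2(k+1)^2}{n(n+1)}.$$
Hence $\operatorname{Var}L(f_k)\le C/n$ by (T4).

Deleting one observation changes the neighbors of $X$ with probability $k/n$, so $|\mathbb E\,CV(k)-\mathbb EL(f_k)|\le C/n$. Altogether,
$$\mathbb E\,(CV(k)-L(f_k))^2\le C/n\qquad(1\le k\le n-1).$$

Finally, fix $\eta\in(0,1)$. If $k\le k'\le(1+\eta)k$, the local averages, and also the caps $\log k$ and $\log k'$, differ by at most $C\eta$. The same is then true of the losses. A grid of $O(\eta^{-1}\log n)$ values of $k$ therefore gives
$$\mathbb E\max_k|CV(k)-L(f_k)|\le C\eta+C\sqrt{\frac{\log n}{\eta n}}.$$
Let $n\to\infty$ and then $\eta\to0$. ∎
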